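# Preconditioning with time-changed Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time change multiplies the velocity and the event rates of a piecewise deterministic sampler by one scalar function of the position. We ask how much efficiency can be gained in this way. Cost is measured by the number of events per effective sample, uniformly over all square-integrable observables and all run lengths. For a target $\mu$ on $\mathbb R^d$, let $H$ be the $L^2(\mu)$ norm of the positive part of its log-likelihood ratio against the best isotropic Gaussian. We prove that a suitable speed function and refreshment rate reduce the cost of the Bouncy Particle Sampler to $C(1+H)(d+H)$, and that of the Zig-Zag process to $d$ times this. Neither convexity, unimodality nor differentiability of the target is assumed. We also prove a lower bound valid for every speed function. For strongly log-concave targets with condition number $\kappa\ge d^{C}$ and $d\ge3$, the worst-case cost of the optimally time-changed Bouncy Particle Sampler has exact order $d^2\log^2\kappa$. In contrast, speed functions that depend only on the value of the density, tempering included, can require order $\sqrt{d\kappa}$ events. The upper bound is an existence theorem, and does not account for the cost of evaluating the speed function.

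## 1. Introduction

Piecewise deterministic Markov processes (PDMPs) such as the Bouncy Particle Sampler (BPS) (Bouchard-Côté et al., 2018) and the Zig-Zag process (ZZP) (Bierkens et al., 2019) explore a target distribution along straight lines. They must be updated at each change of velocity, so their cost is commonly measured by counting these events. The count is large when the target has several length scales: the smallest scale sets the frequency of events, while the largest sets the distance to be travelled. Ill-conditioned targets and targets with narrow, distant modes are both of this kind.

Bertazzi and Vasdekis (2025) develop a general way to modify such samplers. One chooses a *speed function* $s$, runs a base process with stationary law proportional to $s\mu$, and restores the target $\mu$ by a change of clock. They find this useful for modes and tails, and expect space transformations to be the better tool when the geometry of the target is complicated. The expectation is natural, because a preconditioner is a matrix, whereas a speed function is a scalar that treats all directions alike.

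In this paper we ask: *how few events per effective sample can be achieved by the best speed function?* The answer is governed by the square of an entropy. Length scales therefore enter only through their logarithms, and a scalar time change reduces the dependence on the condition number from $\sqrt\kappa$ to $\log^2\kappa$. We also show that no time change does better.

#### Related work

The closest work is that of Vasdekis and Roberts (2023), who optimise the speed of the one-dimensional ZZP for a given observable. Our criterion is a uniform, non-asymptotic version of theirs. For the overdamped Langevin diffusion, Chak et al. (2023) optimise the biasing potential, while Lelièvre et al. (2024) and Cui et al. (2024) optimise a diffusion matrix. These works normalise the clock of the diffusion, so they do not charge for resolving small scales. Zhou (2025) analyses tempered speed functions for random walk Metropolis on heavy-tailed targets. We know of no general bound for the optimal speed function of a PDMP in dimension greater than one.

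Without a time change, the effect of anisotropy is studied by Bierkens et al. (2025). The guarantees of Lu and Wang (2022) and Lu and Luo (2026), and those for the proximal BPS of Chen et al. (2026a), grow at least like $\sqrt\kappa$. Chevallier (2026) gives a lower bound in terms of the dimension. The query bounds in this literature concern implementable algorithms, and our results do not improve them in that model.

Our proofs borrow several ideas.

- Test functions that solve a divergence equation are used in hypocoercivity (Albritton et al., 2024; Lu and Wang, 2022).
- Forward and backward martingales go back to Lyons and Zheng (1988).
- The diffusive motion of the log-density under the BPS appears in Bierkens et al. (2022). Square laws of this type are familiar heuristics in multicanonical sampling (Berg and Neuhaus, 1992).
- Our passage from one observable to all of them is a non-convex variant of the change of density of Maurey (1974).
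- We need a dimension-free endpoint bound for the second-order Gaussian Riesz transform. Estimates of this kind are due to Chen et al. (2026b), and to Shaposhnikov (2019) at first order. We claim no novelty for that ingredient, but include a short proof of the form we use.

#### Contributions and organisation of the paper

- Section 2 defines the samplers and their cost.
- Section 3 contains the main results. Theorem 3.1 shows that an efficient speed function exists, and Theorem 3.7 bounds the cost of every speed function from below.
- Section 4 applies both theorems to ill-conditioned and multimodal targets. For the BPS the two bounds match, including in their dependence on the dimension.
- Section 5 compares time changes with space transformations, and Section 6 lists what remains open.
- The proofs are collected in the appendices.

## 2. Framework

The letters $C,c$ denote positive universal constants. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the norm of $L^2(\mu)$. The subspace of mean-zero functions is $L^2_0(\mu)$. Measures are identified with their densities, and integrals with no measure shown are Lebesgue integrals over $\mathbb R^d$.

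### 2.1. Time-changed samplers

The following condition is in force throughout. The value of the supremum in it will not enter any bound.

**Assumption 2.1.** The probability density $\mu$ is positive and continuous, and $\sup_x(1+|x|)^{d+1}\mu(x)<\infty$.

A sampler is specified by a speed function $s$ and a refreshment rate $\lambda_r$, both functions of the position. We always write $w=s\mu$.

**Assumption 2.2.** The functions $s$ and $\lambda_r\ge0$ are continuous, $\inf s>0$, $w\in\mathcal C^1$, and $\int(w+|\nabla w|+\lambda_rw)<\infty$.

The base process moves with constant velocity $v$ between events, and is one of the following.

- **BPS.** The velocity law is $\nu=N(0,I_d)$. At rate $(-v\cdot\nabla\log w)_+$ the velocity is reflected in $(\nabla w)^\perp$. At rate $\lambda_r$ it is redrawn from $\nu$.
- **ZZP.** The velocity law $\nu$ is uniform on $\{\pm1\}^d$. Each $v_i$ changes sign at rate $(-v_i\partial_i\log w)_+$, and is redrawn uniformly at rate $\lambda_r$.

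In both cases the total rate $\tilde\lambda$ satisfies
$$\tilde\lambda(x,-v)-\tilde\lambda(x,v)=v\cdot\nabla\log w(x).\tag{1}$$
The time-changed process $(X,V)$ follows $\dot X=s(X)V$, with the same jumps and with all rates multiplied by $s$ (Bertazzi and Vasdekis, 2025, Theorem 3.1). The next lemma is the usual skew-reversibility of these samplers (Andrieu and Livingstone, 2021), stated under our assumptions.

**Lemma 2.3.** *Suppose Assumption 2.2 holds. Started from $\mu\otimes\nu$, the process $(X,V)$ is non-explosive and stationary. Its law on $[0,T]$, including the types of the events, is invariant under reversing time and negating the velocity.*

*Proof.* See Appendix A.1. ∎

From now on the process is stationary.

### 2.2. Events per effective sample

The mean number of events per unit time is
$$\Lambda=\int\Big(\frac{|\nabla w|}{\sqrt{2\pi}}+\lambda_rw\Big)\ \ \text{(BPS)},\qquad \Lambda=\int\Big(\frac12\sum_i|\partial_iw|+d\lambda_rw\Big)\ \ \text{(ZZP)}.\tag{2}$$
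Let $\tau\in(0,\infty]$ be the smallest constant such that
$$\operatorname{Var}\Big(\frac1T\int_0^Tg(X_t)\,\mathrm dt\Big)\le\frac\tau T\operatorname{Var}_\mu(g)\qquad\text{for all }T>0,\ g\in L^2(\mu).$$
A run of length $T$ is thus worth at least $T/\tau$ independent samples, and contains $\Lambda T$ events on average.

**Definition 2.4.** The *cost* of the sampler is $N=\Lambda\tau$. Its infimum over all $(s,\lambda_r)$ satisfying Assumption 2.2 is denoted by $N^*_{\rm BPS}(\mu)$ or $N^*_{\rm ZZP}(\mu)$.

Multiplying $s$ by a constant does not change $N$. Translating or dilating $\mu$ does not change $N^*$.

## 3. Efficiency of the best speed function

### 3.1. Upper bound

Define
$$H(\mu)=\inf_\gamma\big\|\log_+(\mu/\gamma)\big\|,$$
where $\gamma$ ranges over the isotropic Gaussians $N(x_0,\sigma^2I_d)$. This is a second-moment version of the relative entropy.

**Theorem 3.1.** *With $H=H(\mu)$,*
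$$N^*_{\rm BPS}(\mu)\le C(1+H)(d+H),\qquad N^*_{\rm ZZP}(\mu)\le Cd\,(1+H)(d+H).$$

For comparison, importance sampling from $\gamma$ typically needs a sample size exponential in the relative entropy (Chatterjee and Diaconis, 2018).

The proof has three steps. The first bounds the variance of one observable using a vector field. It is convenient to describe the sampler by two functions $w$ and $a$, where $a$ controls the spatial density of events.

**Assumption 3.2.** The functions $w\in\mathcal C^1$ and $a\in\mathcal C^0$ are integrable, $\inf w/\mu>0$, and $a\ge\max\{|\nabla w|,\mu\}$.

For such a pair and a $\mathcal C^1$ vector field $J$, put
$$\mathcal R(J)=\int\Big(\frac{a|J|^2}{w^2}+\frac{|\nabla J|^2}{a}\Big).$$
Let $\ell=1$ for the BPS and $\ell=\sqrt d$ for the ZZP.

**Proposition 3.3 (Variance bound).** *Suppose Assumption 3.2 holds, and take $s=w/\mu$ and $\lambda_r=a/(\ell w)$. Then Assumption 2.2 holds and $\Lambda\le2\ell\int a$. If $J\in\mathcal C^1$ and $\operatorname{div}J=g\mu$, then*
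$$\mathbb E\Big(\int_0^Tg(X_t)\,\mathrm dt\Big)^2\le C(1+\ell T)\,\mathcal R(J).$$

*Proof.* See Appendix A.3. ∎

For a single observable, this suggests the choice $w=|J|$ and $a=|\nabla J|$. Both $\int a$ and $\mathcal R(J)$ are then of order $\int|\nabla J|$. The second step is therefore to solve the divergence equation with a gradient that is small in $L^1$.

Let $\mathcal G=\{g: g\mu\in\mathcal C_c^\infty,\ \mu(g)=0\}$, which is dense in $L^2_0(\mu)$. A *family of flows with constant $B$* is a linear map $g\mapsto J_g$ from $\mathcal G$ to $\mathcal C^1$ vector fields such that $J_g$ and $\nabla J_g$ decay faster than any exponential and, for some finite $B'$,
$$\operatorname{div}J_g=g\mu,\qquad\int|\nabla J_g|\le B\|g\|,\qquad\int|J_g|\le B'\|g\|.$$

**Proposition 3.4 (Existence of flows).** *Let $\gamma=N(0,I_d)$ and suppose $H_0=\|\log_+(\mu/\gamma)\|<\infty$. Then there is a family of flows with constant $C\sqrt{(1+H_0)(d+H_0)}$.*

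*Proof.* See Appendix B. ∎

The third step shows that one sampler can serve all observables, at the loss of only a universal factor.

**Proposition 3.5 (One speed function for all observables).** *Suppose there is a family of flows with constant $B\ge\sqrt d$. Then there is a pair $(w,a)$ satisfying Assumption 3.2 and $\int a\le14B$ with the following property. For every $g$ in a dense subspace of $L_0^2(\mu)$, some $\mathcal C^1$ field $J$ satisfies $\operatorname{div}J=g\mu$ and $\mathcal R(J)\le CB\|g\|^2$. The corresponding sampler has cost $N\le C\ell^2B^2$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.1.* We may assume $H<\infty$. After a translation and a dilation, $H_0\le H+1$. Now apply Propositions 3.4 and 3.5. ∎

**Remark 3.6.** The estimator need not be integrated along the path. For the BPS above, consider $T^{-1}\sum_t(g\mu/a)(X_t)$, where the sum runs over the refreshment times in $[0,T]$. It differs from the time average of $g$ by a compensated sum with variance $T^{-1}\int g^2\mu^2/a\le\|g\|^2/T$.

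### 3.2. Lower bound

The obstruction to efficiency is a set of substantial mass that is far from other mass and can be enclosed by a surface of small area.

**Theorem 3.7.** *Let $d\ge2$ and $\delta\in(0,1)$. Let $A_0,A_1$ be Borel sets at distance at least $1$ from each other, each of $\mu$-measure at least $1/8$. Suppose that a $\mathcal C^1$ function $\chi:\mathbb R^d\to[0,1]$ equals $0$ on $A_0$, equals $1$ on $A_1$, and satisfies $\int|\nabla\chi|\le\delta^d$. Then, for both samplers,*
$$N^*(\mu)\ge c\min\big\{d^2\log^2(1/\delta),\ \delta^{-1/2}\big\}.$$

*Proof.* See Appendix D. ∎

Informally, the process crosses the small surface often only where $w$ is very large. It travels between the two sets cheaply only where $w$ is much smaller. Since $\log w(X_t)$ moves diffusively in the number of events, passing between the two levels costs the square of their logarithmic distance.

## 4. Examples

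In this section $C_0$ is a sufficiently large universal constant.

### 4.1. Ill-conditioned targets

Let $\mathcal P_\kappa$ be the class of targets $\mu\propto e^{-\mathrm U}$ with $mI_d\preceq\nabla^2\mathrm U\preceq\kappa mI_d$ for some $m>0$. Let $\mu_\kappa\in\mathcal P_\kappa$ be a centred Gaussian whose covariance has eigenvalues $1,\kappa^{-1},\dots,\kappa^{-1}$.

**Proposition 4.1.**

1. *Every $\mu\in\mathcal P_\kappa$ satisfies $N^*_{\rm BPS}(\mu)\le Cd^2\log^2(2\kappa)$ and $N^*_{\rm ZZP}(\mu)\le Cd^3\log^2(2\kappa)$.*
2. *If $d\ge3$ and $\kappa\ge d^{C_0}$, then $N^*(\mu_\kappa)\ge cd^2\log^2\kappa$ for both samplers. Hence, up to universal factors,*
$$\sup_{\mu\in\mathcal P_\kappa}N^*_{\rm BPS}(\mu)\asymp d^2\log^2\kappa .$$
3. *Let $d\ge2$ and $\mu=\mu_\kappa$. If $s(x)$ is a function of $\mathrm U(x)$, then $N\ge c\sqrt{d\kappa}$ for both samplers and every refreshment rate.*

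*Proof.* See Appendix E.1. ∎

Part 3 covers the standard samplers, with $s=1$, as well as the choices $s=\mu^{-\alpha}$ and $s=1+\mathrm U$ considered by Bertazzi and Vasdekis (2025). The exponential gain in part 1 therefore requires a speed function whose level sets differ from those of the target.

### 4.2. Multimodal targets

**Proposition 4.2.**

1. *If $\mu\le r^{-d}$ and $\mu(|x|^4)\le d^2R^4$, then $N^*_{\rm BPS}(\mu)\le Cd^2\log^2(2+R/r)$.*
2. *Let $d\ge2$, $\sigma\le d^{-C_0}$ and $\mu=\frac12N(e_1,\sigma^2I_d)+\frac12N(-e_1,\sigma^2I_d)$. Then $H(\mu)\le1+d\log(1/\sigma)$ and $N^*_{\rm BPS}(\mu)\asymp d^2\log^2(1/\sigma)$.*

*Proof.* See Appendix E.2. ∎

The bound in part 1 does not depend on the number of modes, on their shapes, or on the barriers between them. Taking $\sigma=e^{-(h-1)/d}$ in part 2 shows that Theorem 3.1 is sharp for the BPS:
$$\sup_{H(\mu)\le h}N^*_{\rm BPS}(\mu)\asymp h^2\qquad\text{for }d\ge2,\ h\ge Cd\log d .$$

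## 5. Connection to space transformations

Vasdekis and Roberts (2023) show that a time-changed ZZP on the line is a space transformation of an ordinary ZZP, and observe that this fails in the plane. Our results quantify the difference.

For $d=1$ and a target with finite variance, take $J_g(x)=\int_{-\infty}^xg\mu$. Then $\int|J_g'|=\mu(|g|)$ and $\int|J_g|\le\mu(|xg|)$, so these fields form a family of flows with constant $1$. Proposition 3.5 gives $N^*\le C$, whatever the scales of the target.

For $d\ge2$, Proposition 4.2 shows that no bound in terms of the dimension alone is possible. For $d\ge3$ this is already so for Gaussians, whose anisotropy a linear map removes entirely. Time changes are thus weaker than space transformations in higher dimensions. At fixed dimension, however, their cost grows only like the squared logarithm of the ratio of scales.

## 6. Discussion

We have determined the worst-case efficiency of the optimally time-changed BPS, when the condition number or the entropy is large. For the ZZP, the upper and lower bounds differ by a factor $d$. We have not shown that Theorem 3.1 is sharp when $H$ is below order $d\log d$, and all our statements concern the stationary process.

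The main limitation is computational. The speed function and the position-dependent refreshment rate come from Gaussian smoothings of the target, a fixed point and a limit. We give no efficient method to evaluate them or to simulate the event times. For general multimodal targets no such method should be expected. It would be interesting to know whether a tractable family of speed functions attains polylogarithmic dependence on $\kappa$ for log-concave targets. The quantity $\mathcal R(J)\int a$ could serve as an objective for fitting such a family.

## References

- Albritton, D., Armstrong, S., Mourrat, J.-C. and Novack, M. (2024). Variational methods for the kinetic Fokker–Planck equation. *Anal. PDE* 17.
- Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
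- Berg, B. and Neuhaus, T. (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* 68.
- Bertazzi, A. and Vasdekis, G. (2025). Sampling with time-changed Markov processes. arXiv:2501.15155.
- Bierkens, J., Fearnhead, P. and Roberts, G. O. (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47.
- Bierkens, J., Kamatani, K. and Roberts, G. O. (2022). High-dimensional scaling limits of piecewise deterministic sampling algorithms. *Ann. Appl. Probab.* 32.
- Bierkens, J., Kamatani, K. and Roberts, G. O. (2025). Scaling of piecewise deterministic Monte Carlo for anisotropic targets. *Bernoulli* 31.
- Bouchard-Côté, A., Vollmer, S. and Doucet, A. (2018). The bouncy particle sampler. *J. Amer. Statist. Assoc.* 113.
- Chak, M., Lelièvre, T., Stoltz, G. and Vaes, U. (2023). Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.
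- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026a). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
- Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026b). Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851.
- Chevallier, A. (2026). Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it. arXiv:2606.19909.
- Cui, T., Tong, X. and Zahm, O. (2024). Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.
- Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Math.* 115.
- Lelièvre, T., Pavliotis, G., Robin, G., Santet, R. and Stoltz, G. (2024). Optimizing the diffusion coefficient of overdamped Langevin dynamics. arXiv:2404.12087.
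- Lu, J. and Luo, Y. (2026). Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.
- Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32.
- Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- Shaposhnikov, A. (2019). A note on Lusin-type approximation of Sobolev functions on Gaussian spaces. arXiv:1908.10183.
- Vasdekis, G. and Roberts, G. O. (2023). Speed up Zig-Zag. *Ann. Appl. Probab.* 33.
- Zhou, Q. (2025). Uniform ergodicity and spectral gap of importance-tempered MCMC with heavy-tailed targets. arXiv:2506.19186.

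## Appendix A. Time reversal and the variance bound

### A.1. Proof of Lemma 2.3

Let $S_t$ be the semigroup of the deterministic motion, killed at the first event or at explosion. Let $K_j$ be the rate of events of type $j$ times their jump kernel, and let $\mathsf Ff(x,v)=f(x,-v)$. We claim that each of these positive kernels $M$ has adjoint $\mathsf FM\mathsf F$ with respect to $\mu\otimes\nu$.

For a refreshment this is immediate. A reflection or sign change $\mathsf R$ is a linear involution that preserves $\nu$, and its rate satisfies $\lambda_j(x,\mathsf Rv)=\lambda_j(x,-v)$. This gives the claim for the remaining $K_j$.

For $S_t$, restrict to a line $\{x+uv\}$ and use the coordinate given by $\mathrm dt=\mathrm du/s$. The motion becomes a translation, and $\mu\,\mathrm du=w\,\mathrm dt$. Let $p(x,y)$ be the probability of travelling from $x$ to $y$ along the line, with velocity $\pm v$, without an event. Integrating (1) gives $w(x)p(x,y)=w(y)p(y,x)$, which proves the claim.

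The law of the paths that survive until time $T$ is a sum of integrals of products $S_{t_0}K_{j_1}\cdots K_{j_n}S_{t_n}$. Under the initial law $\mu\otimes\nu$, this sub-probability measure is therefore invariant under reversal. In particular, its time marginals are at most $\mu\otimes\nu$. It remains to exclude explosion.

The same argument applies to the base process, with position $Y$ and initial law proportional to $w\otimes\nu$. Its expected number of events in $[0,T]$ is therefore at most $T\Lambda/\int w<\infty$, so it is non-explosive and stationary. By Poincaré recurrence, $\int_0^\infty s(Y_u)^{-1}\mathrm du=\infty$ almost surely. Hence the time change is defined for all times from almost every initial state. ∎

### A.2. Forward and backward martingales

For a function $f(x,v)$, define the following, with sums over the event times in $[0,T]$:
$$M^\to_T(f)=\sum_tf(X_t,V_{t-})-\int_0^Ts(X_t)\tilde\lambda(X_t,V_t)f(X_t,V_t)\,\mathrm dt,$$
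$$M^\leftarrow_T(f)=\sum_tf(X_t,V_t)-\int_0^Ts(X_t)\tilde\lambda(X_t,-V_t)f(X_t,V_t)\,\mathrm dt.$$
The first is a compensated sum. By Lemma 2.3, the second has the law of $M_T^\to(\mathsf Ff)$. If $f^2$ is even in $v$, the isometry for compensated sums gives
$$\mathbb E\,M_T^\to(f)^2=\mathbb E\,M_T^\leftarrow(f)^2=T\int w\,\nu(\tilde\lambda f^2),\tag{3}$$
provided the right side is finite.

Next, index the types of refreshment by $i$. There is one type for the BPS, and there are $d$ for the ZZP. Suppose that $f_i(x,v)$ has mean zero when the velocity is redrawn by a refreshment of type $i$. Then
$$\mathbb E\Big(\int_0^Ts\lambda_r\sum_if_i(X_t,V_t)\,\mathrm dt\Big)^2\le4\Theta,\qquad\Theta:=T\sum_i\int\lambda_rw\,\nu(f_i^2).\tag{4}$$
To prove this, assume $\Theta<\infty$ and let $i(t)$ be the type of the refreshment at time $t$. The sum $\sum_tf_{i(t)}(X_t,V_t)$ over refreshment times has zero compensator, so its second moment is $\Theta$. Applying this to $\mathsf Ff_i$ and reversing time, we see that $\Sigma=\sum_tf_{i(t)}(X_t,V_{t-})$ also has second moment $\Theta$. The integral in (4) is the compensator of $\Sigma$, and its difference from $\Sigma$ again has second moment $\Theta$. The triangle inequality gives (4).

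### A.3. Proof of Proposition 3.3

Assumption 2.2 is immediate, and the bound on $\Lambda$ follows from (2) and $\sum_i|\partial_iw|\le\sqrt d\,a$. Assume $\mathcal R(J)<\infty$ and set
$$\psi(x,v)=\frac{v\cdot J(x)}{w(x)},\qquad q(x,v)=\sum_{i,j}v_iv_j\partial_iJ_j(x)-\operatorname{div}J(x).$$
Between events,
$$\frac{\mathrm d}{\mathrm dt}\psi(X_t,V_t)=g+\frac q\mu-s\psi\,V_t\cdot\nabla\log w .$$
By (1), the jumps of $\psi$ add up to
$$M_T^\leftarrow(\psi)-M_T^\to(\psi)+\int_0^Ts\psi\,V_t\cdot\nabla\log w\,\mathrm dt .$$
The terms containing $\nabla\log w$ cancel, and so
$$\int_0^Tg\,\mathrm dt=\psi(X_T,V_T)-\psi(X_0,V_0)+M_T^\to(\psi)-M_T^\leftarrow(\psi)-\int_0^T\frac q\mu\,\mathrm dt.\tag{5}$$

Since $\mu\le a$, each boundary term has second moment $\int\mu|J|^2/w^2\le\mathcal R(J)$.

For the BPS we have $w\tilde\lambda\le|v\cdot\nabla w|+a$, and for the ZZP we have $w\tilde\lambda\le2\sqrt d\,a$. In both cases $w\,\nu(\tilde\lambda\psi^2)\le3\ell a|J|^2/w^2$. By (3), each martingale term has second moment at most $3\ell T\mathcal R(J)$.

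For the last term, we write $q=\sum_iq_i$ with $q_i$ centred under refreshments of type $i$.

- For the BPS take $q_1=q$, which satisfies $\nu(q)=0$ and $\nu(q^2)\le2|\nabla J|^2$.
- For the ZZP take $q_i=v_i\sum_{j\ne i}v_j\partial_iJ_j$. This is odd in $v_i$, and $\sum_i\nu(q_i^2)\le|\nabla J|^2$.

With $f_i=\ell q_i/a$ we have $s\lambda_r\sum_if_i=q/\mu$. By (4), the last term of (5) has second moment at most $8\ell T\int|\nabla J|^2/a$. ∎

## Appendix B. Proof of Proposition 3.4

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-x\cdot\nabla$. For $g\in\mathcal G$ put $F=g\mu/\gamma\in\mathcal C_c^\infty$ and
$$J_g=-\gamma\int_0^\infty\nabla P_tF\,\mathrm dt .$$
Since $\nabla^kP_tF=e^{-kt}P_t\nabla^kF$, this field is smooth, and both $J_g$ and $\nabla J_g$ have Gaussian decay. Since $\gamma(F)=0$, we have $\operatorname{div}J_g=-\gamma\int_0^\infty\mathcal LP_tF\,\mathrm dt=g\mu$. Moreover,
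$$\int\big(|J_g|+|\nabla J_g|\big)\le\int_0^\infty\gamma\big((1+|x|)|\nabla P_tF|\big)\,\mathrm dt+\gamma(|A|),\qquad A:=\int_0^\infty\nabla^2P_tF\,\mathrm dt.\tag{6}$$
We bound the right side when $\|g\|=1$.

**Step 1: reduction to probability densities.** Let $z=\gamma(F_+)=\gamma(F_-)\le1/2$ and $p^\pm=(1+F_\pm/z)/2$. Then $F=2z(p^+-p^-)$. The functions $p^\pm$ are bounded Lipschitz probability densities with respect to $\gamma$, and $p^\pm\ge1/2$. Let $D^\pm=\gamma(p^\pm\log p^\pm)$. Convexity of $u\log u$, the Cauchy–Schwarz inequality and $u\log u\le u^2$ give
$$2zD^\pm\le\mu\Big(g_\pm\log\frac{g_\pm\mu}{z\gamma}\Big)\le H_0+1+z\log\frac1z\le H_0+2.\tag{7}$$

Fix $p\in\{p^+,p^-\}$, with entropy $D$, and write
$$p_t=P_tp,\qquad I(t)=\gamma\big(|\nabla p_t|^2/p_t\big),\qquad I_2(t)=\gamma\big(p_t|\nabla^2\log p_t|^2\big).$$
We use the standard identities $\int_0^\infty I\,\mathrm dt=D$ and $I'=-2I-2I_2$ (Bakry et al., 2014, Chapter 5). The second gives $I(u)\ge e^{2(t-u)}I(t)$ for $u\le t$, and also $\int_t^\infty I_2\le I(t)/2$. Integrating these two inequalities,
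$$I(t)\le\frac{2D}{e^{2t}-1},\qquad\int_0^\infty tI_2(t)\,\mathrm dt\le\frac D2.\tag{8}$$

**Step 2: the first-order term.** The entropy inequality gives $\gamma(|x|^2p_t)/4\le D+\log\gamma(e^{|x|^2/4})\le D+d$. By Cauchy–Schwarz and (8),
$$\int_0^\infty\gamma\big((1+|x|)|\nabla p_t|\big)\,\mathrm dt\le C\sqrt{d+D}\int_0^\infty\sqrt{I(t)}\,\mathrm dt\le C\sqrt{D(d+D)}.$$
Multiply by $2z\le1$, sum over $p^\pm$ and use (7). This bounds the first term of (6) by $C\sqrt{(1+H_0)(d+H_0)}$.

**Step 3: the second-order term.** Let $G$ be a smooth, compactly supported matrix field with $|G|\le1$, and put $G_t=e^{-2t}P_tG$. Symmetry of $P_t$ gives $\gamma(\nabla^2P_tF:G_u)=\gamma(\nabla^2P_{t+u}F:G)$. Therefore
$$\Big(\frac12-\frac13\Big)\gamma(A:G)=\int_0^\infty\gamma\big(\nabla^2P_tF:(G_t-G_{2t})\big)\,\mathrm dt.\tag{9}$$
We have $|\nabla^2p_t|\le|\nabla p_t|^2/p_t+p_t|\nabla^2\log p_t|$. By (8) and Cauchy–Schwarz,
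$$\int_0^\infty\gamma\big(|\nabla^2p_t|\,|G_t-G_{2t}|\big)\,\mathrm dt\le2D+\sqrt{DS/2},\qquad S:=\int_0^\infty\gamma\big(p_t|G_t-G_{2t}|^2\big)\frac{\mathrm dt}t.\tag{10}$$

We claim that $S\le C(1+D)$. Integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\gamma(p_t|G_t|^2)=-2\gamma(p_t|\nabla G_t|^2)-2\gamma\big(\nabla p_t\cdot\nabla|G_t|^2\big)-4\gamma(p_t|G_t|^2).$$
As $|G_t|\le1$, the right side is at most $-\gamma(p_t|\nabla G_t|^2)+4I(t)$. Hence
$$\int_0^\infty\gamma(p_t|\nabla G_t|^2)\,\mathrm dt\le1+4D.\tag{11}$$

Let $Z$ be a stationary Ornstein–Uhlenbeck process. By the spectral theorem, $\mathbb E|u(Z_0)-u(Z_t)|^2\le2t\,\gamma(|\nabla u|^2)$. With $h=\sqrt{p_t}$, write
$$h(Z_0)\big(G_t(Z_0)-G_t(Z_t)\big)=\big[(hG_t)(Z_0)-(hG_t)(Z_t)\big]+\big[h(Z_t)-h(Z_0)\big]G_t(Z_t).$$
Jensen's inequality, applied conditionally on $Z_0$, yields
$$\gamma\big(p_t|G_t-P_tG_t|^2\big)\le4t\,\gamma\big(|\nabla(hG_t)|^2+|\nabla h|^2\big)\le8t\,\gamma(p_t|\nabla G_t|^2)+3tI(t).$$
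Also $|P_tG_t-G_{2t}|\le(1-e^{-2t})e^{-2t}$. Together with (11), these two bounds prove the claim.

Combining (9), (10) and (7), and taking the supremum over $G$, we obtain
$$\gamma(|A|)\le C\sum_\pm2z(1+D^\pm)\le C(1+H_0).$$
With Step 2, this completes the bound on (6). ∎

## Appendix C. Proof of Proposition 3.5

**Step 1: a smoothing scale.** For $K\ge1$ let $\bar\mu(x)=\sup_y\mu(y)e^{-K|x-y|}$. By Assumption 2.1, this function is integrable and decreases to $\mu$ as $K\to\infty$. Fix $K$ so that $\int\bar\mu\le2$. Note that $\log\bar\mu$ is $K$-Lipschitz.

Put $\varepsilon=1/(4dK)$, and let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2/\varepsilon^2})$. Comparison with $e^{-|x|/\varepsilon}$ gives $\int|x|^2\rho\le e\,d(d+1)\varepsilon^2\le6d^2\varepsilon^2$. The ball of radius $4d\varepsilon=1/K$ thus has $\rho$-measure at least $1/2$. Let $\eta$ be $\rho$ conditioned on this ball. Then
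$$\eta\le2\rho,\qquad|\nabla\rho|\le\rho/\varepsilon,\qquad\rho*\bar\mu\ge\bar\mu/(2e).$$
We look for $(w,a)$ of the form
$$a=\rho*(\alpha+6B\bar\mu),\qquad w=\tfrac12(\rho*\omega+\varepsilon a),\tag{12}$$
where $\alpha,\omega$ are finite positive measures. Every such pair is $\mathcal C^1$ and integrable, and satisfies
$$a\ge B\bar\mu,\qquad w\ge\frac{\varepsilon B\bar\mu}2,\qquad\frac a{w^2}\le\frac4{\varepsilon^2B\bar\mu}.\tag{13}$$

**Step 2: the flow below this scale.** Let
$$\Gamma(x)=\frac{x}{|\mathbb S^{d-1}|\,|x|^d}\int_{|y|>|x|}\eta(y)\,\mathrm dy .$$
This radial field is integrable, is supported in the ball of radius $1/K$, and satisfies $\operatorname{div}\Gamma=\delta_0-\eta$. Its Fourier transform is parallel to $\xi$, and so has norm $|1-\hat\eta(\xi)|/|\xi|$. By radial symmetry, every one-dimensional projection of $\eta$ has variance at most $16d\varepsilon^2$. Hence $|1-\hat\eta(\xi)|\le\min\{2,4\sqrt d\,\varepsilon|\xi|\}$, and Plancherel's theorem gives
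$$\int\big(\varepsilon^{-2}|\Gamma*f|^2+|\nabla(\Gamma*f)|^2\big)\le20d\int f^2 .$$

The same inequality holds with the weight $1/\bar\mu$ on both sides, at the cost of a factor $4e^2$. To see this, split $f$ into the pieces $f_n=f\,\mathbf 1\{n\le\log\bar\mu<n+1\}$ for $n\in\mathbb Z$. Then $\Gamma*f_n$ is supported in $\{n-1\le\log\bar\mu\le n+2\}$, and each point lies in at most four of these sets.

By (13) and $B\ge\sqrt d$, every pair (12) and every $g\in\mathcal G$ therefore satisfy
$$\mathcal R\big(\Gamma*(g\mu)\big)\le\frac{Cd}B\int\frac{g^2\mu^2}{\bar\mu}\le CB\|g\|^2.\tag{14}$$
The field $J=\eta*J_g+\Gamma*(g\mu)$ is $\mathcal C^1$ and has divergence $g\mu$. Since $\mathcal R$ is a non-negative quadratic form, it remains to control $\mathcal R(\eta*J_g)$.

**Step 3: finitely many observables.** Let $(\phi_j)\subset\mathcal G$ be an orthonormal basis of $L_0^2(\mu)$. Let $\mathcal S_n$ be the compact convex set of positive semidefinite $n\times n$ matrices of trace one. For $Q\in\mathcal S_n$ put $g_k=\sum_{j\le n}(Q^{1/2})_{kj}\phi_j$, so that $\sum_k\|g_k\|^2=1$. Define
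$$\omega_Q=\Big(\sum_k|J_{g_k}|^2\Big)^{1/2},\qquad\alpha_Q=\Big(\sum_k|\nabla J_{g_k}|^2\Big)^{1/2}.$$
Let $w_Q,a_Q$ be given by (12), and let $\mathcal R_Q$ be the associated form. We have $|\nabla\omega_Q|\le\alpha_Q$ almost everywhere and $\varepsilon|\nabla a_Q|\le a_Q$. Hence $|\nabla w_Q|\le a_Q$.

A centred Gaussian vector $\Xi$ satisfies $\mathbb E|\Xi|^4\le3(\mathbb E|\Xi|^2)^2$, and so $(\mathbb E|\Xi|^2)^{1/2}\le\sqrt3\,\mathbb E|\Xi|$ by Hölder's inequality. Let $\xi_k$ be independent standard normal variables. By linearity of $g\mapsto J_g$,
$$\int\alpha_Q\le\sqrt3\,\mathbb E\int\big|\nabla J_{\sum_k\xi_kg_k}\big|\le\sqrt3B\,\mathbb E\Big\|\sum_k\xi_kg_k\Big\|\le\sqrt3B.$$
In the same way $\int\omega_Q\le\sqrt3B'$. In particular, $\int a_Q\le14B$.

Let $R(Q)$ be the matrix of the quadratic form $g\mapsto\mathcal R_Q(\eta*J_g)$ in the basis $\phi_1,\dots,\phi_n$. Minkowski's inequality gives
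$$\Big(\sum_k|\eta*J_{g_k}|^2\Big)^{1/2}\le\eta*\omega_Q\le4w_Q,\qquad\Big(\sum_k|\eta*\nabla J_{g_k}|^2\Big)^{1/2}\le\eta*\alpha_Q\le2a_Q.$$
Consequently, for every $Q\in\mathcal S_n$,
$$\operatorname{tr}\big(QR(Q)\big)=\sum_k\mathcal R_Q(\eta*J_{g_k})\le20\int a_Q\le280B.\tag{15}$$

The map $Q\mapsto R(Q)$ is finite and continuous by dominated convergence. Here we use (13), the bound $1/\bar\mu(x)\le e^{K|x|}/\bar\mu(0)$, and the decay of the flows.

We now use the argument of Hartman and Stampacchia (1966). Let $\Pi$ be the nearest-point projection onto $\mathcal S_n$. By Brouwer's theorem, the map $Q\mapsto\Pi(Q+R(Q))$ has a fixed point $Q_n$. It satisfies
$$\operatorname{tr}\big((Q'-Q_n)R(Q_n)\big)\le0\qquad\text{for all }Q'\in\mathcal S_n.$$
Taking $Q'$ of rank one and using (15), we obtain
$$\mathcal R_{Q_n}(\eta*J_g)\le280B\|g\|^2\qquad\text{for all }g\in\operatorname{span}(\phi_1,\dots,\phi_n).\tag{16}$$

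**Step 4: passage to the limit.** The measures $\omega_{Q_n}$ and $\alpha_{Q_n}$ have bounded masses. Along a subsequence they converge vaguely to finite measures $\omega$ and $\alpha$. Define $(w,a)$ by (12).

Since $\rho$ and $\nabla\rho$ are continuous and vanish at infinity, $w_{Q_n}$, $\nabla w_{Q_n}$ and $a_{Q_n}$ converge pointwise to $w$, $\nabla w$ and $a$. Thus $|\nabla w|\le a$ and $\int a\le14B$. With (13), this gives Assumption 3.2.

By Fatou's lemma, (16) holds with $\mathcal R$ in place of $\mathcal R_{Q_n}$, for every finite linear combination $g$ of the $\phi_j$. Together with (14), this gives $\mathcal R(J)\le CB\|g\|^2$.

**Step 5: the cost.** For these $g$ and $T\ge1$, Proposition 3.3 gives
$$\mathbb E\Big(\int_0^Tg(X_t)\,\mathrm dt\Big)^2\le C\ell BT\|g\|^2 .$$
By stationarity, the left side is at most $T^2\|g\|^2$ for every $g\in L^2(\mu)$. This covers $T\le1$, and also extends the bound by density to all of $L_0^2(\mu)$. Hence $\tau\le C\ell B$. Since $\Lambda\le28\ell B$, we conclude that $N\le C\ell^2B^2$. ∎

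## Appendix D. Proof of Theorem 3.7

Consider a sampler with $N<\infty$, and multiply $s$ by a constant so that $\tau=1$. Then $\Lambda=N$, and (2) gives
$$\int|\nabla w|\le3N.\tag{17}$$

Let $h:\mathbb R^d\to[0,1]$ be any measurable function equal to $0$ on $A_0$ and to $1$ on $A_1$. Then $\operatorname{Var}_\mu(h)\ge1/16$. The average $\bar h=\frac14\int_0^4h(X_t)\,\mathrm dt$ has at most half the standard deviation of $h(X_0)$, so $\mathbb E(\bar h-h(X_0))^2\ge1/64$. Since $|\bar h-h(X_0)|\le1$, it follows that
$$\sup_{t\le4}\mathbb E|h(X_t)-h(X_0)|\ge\frac1{64}.\tag{18}$$
We now construct such a function that varies slowly along the process.

Put $c_0=1/1536$ and
$$w_1=(3N)^dc_0^{1-d},\qquad w_2=c_0\delta^{-d},\qquad\Delta=\log\frac{w_2}{w_1}=d\log\frac{c_0}{3N\delta}.$$
If $3N\ge c_0\delta^{-1/2}$ there is nothing to prove. Otherwise $\Delta\ge\frac d2\log(1/\delta)>0$. The Sobolev inequality $\big(\int w^{d/(d-1)}\big)^{(d-1)/d}\le\int|\nabla w|$ and (17) give
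$$\int_{\{w>w_1\}}w\le w_1^{-1/(d-1)}(3N)^{d/(d-1)}=c_0.\tag{19}$$

Choose two $\mathcal C^1$ functions with values in $[0,1]$:

- $\zeta$ on $\mathbb R^d$, equal to $0$ on $A_0$ and to $1$ on $A_1$, with $|\nabla\zeta|\le2$;
- $\theta$ on $\mathbb R$, equal to $0$ below $\log w_1$ and to $1$ above $\log w_2$, with $|\theta'|\le2/\Delta$.

Define
$$h=\theta(\log w)\,\zeta+\big(1-\theta(\log w)\big)\chi .$$
This function equals $0$ on $A_0$ and $1$ on $A_1$. Its gradient is $\nabla h=\beta\nabla\log w+b$, where
$$\beta=\theta'(\log w)(\zeta-\chi),\qquad b=\theta(\log w)\nabla\zeta+\big(1-\theta(\log w)\big)\nabla\chi.$$
We have $|\beta|\le2/\Delta$. By (19), we also have $\int w|b|\le2c_0+w_2\delta^d=3c_0$.

As $\beta$ does not depend on the velocity, the sums in $M_t^\to(\beta)$ and $M_t^\leftarrow(\beta)$ coincide. Using (1), we get
$$h(X_t)-h(X_0)=M_t^\to(\beta)-M_t^\leftarrow(\beta)+\int_0^ts(X_u)\,V_u\cdot b(X_u)\,\mathrm du .$$
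Apply (3) to the martingales, and $\nu(|v\cdot b|)\le|b|$ to the integral. For $t\le4$ this gives
$$\mathbb E|h(X_t)-h(X_0)|\le\frac{8\sqrt N}\Delta+12c_0 .$$
Since $12c_0=1/128$, comparison with (18) yields
$$\sqrt N\ge\frac{\Delta}{1024}\ge\frac{d\log(1/\delta)}{2048}.\qquad∎$$

## Appendix E. Proofs of Section 4

We use the fact that a ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(Cr)^n$.

### E.1. Proof of Proposition 4.1

*Part 1.* Let $x_*$ be the minimiser of $\mathrm U$. The Hessian bounds give $\mu(x)\le\mu(x_*)e^{-m|x-x_*|^2/2}$ and $\mu(x_*)\le(\kappa m/2\pi)^{d/2}$. Thus $\mu\le\kappa^{d/2}\gamma$ for $\gamma=N(x_*,m^{-1}I_d)$. Hence $H\le\frac d2\log\kappa$, and Theorem 3.1 applies.

*Part 2.* Put $\sigma=\kappa^{-1/2}$. Use orthonormal coordinates $(x_1,x')$ with $x_1$ along the long axis. Let
$$A_1=\big\{\tfrac12\le x_1\le2,\ |x'|\le2\sigma\sqrt{d-1}\big\},\qquad A_0=-A_1 .$$
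These sets are at distance $1$. By Markov's inequality for $|x'|^2$, each has measure at least $0.28\cdot\frac34>\frac18$.

Choose $\chi$ equal to $1$ on $A_1$, supported in $\{0\le x_1\le3,\ |x'|\le4\sigma\sqrt{d-1}\}$, and with $|\nabla\chi|\le C/\sigma$. For $d\ge3$ and $\kappa\ge d^{C_0}$,
$$\int|\nabla\chi|\le C^d\sigma^{d-2}\le(C\kappa^{-1/6})^d\le\kappa^{-d/12}.$$
Apply Theorem 3.7 with $\delta=\kappa^{-1/12}$, noting that $\delta^{-1/2}\ge d^2\kappa^{1/48}\ge cd^2\log^2\kappa$.

*Part 3.* Assume $N<\infty$ and normalise $\tau=1$. Let $h=h(x_1)$ be $\mathcal C^1$ and non-decreasing, equal to $0$ for $x_1\le-\frac12$ and to $1$ for $x_1\ge\frac12$. By (18) and an integration by parts,
$$\frac1{64}\le4\int w\,h'(x_1)\le2\int|\partial_1w| .$$
Since $w$ is a function of $x_1^2+\kappa|x'|^2$, we have $\int|\partial_iw|=\sqrt\kappa\int|\partial_1w|$ for $i\ge2$. By (17),
$$3N\ge\int|\nabla w|\ge\frac1{\sqrt{d-1}}\sum_{i\ge2}\int|\partial_iw|\ge\frac{\sqrt{(d-1)\kappa}}{128}.\qquad∎$$

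### E.2. Proof of Proposition 4.2

*Part 1.* For $\gamma=N(0,R^2I_d)$ we have
$$\log\frac\mu\gamma\le d\log\frac{\sqrt{2\pi}R}r+\frac{|x|^2}{2R^2}.$$
Hence $H\le d\log_+(\sqrt{2\pi}R/r)+d/2$, and Theorem 3.1 applies.

*Part 2.* Take $\gamma=N(0,I_d)$. Since $|x|^2/2\le|x\mp e_1|^2+1$ and $\sigma^2\le1/2$, we have $\mu\le e\,\sigma^{-d}\gamma$. This gives the bound on $H$, and the upper bound on $N^*_{\rm BPS}$ follows from Theorem 3.1.

For the lower bound, let $A_1$ and $A_0$ be the balls of radius $2\sigma\sqrt d$ around $e_1$ and $-e_1$. Each has measure at least $3/8$, and their distance is at least $1$. Take $\chi$ equal to $1$ on $A_1$, supported in the concentric ball of twice the radius, and with $|\nabla\chi|\le C/\sigma$. For $d\ge2$ and $\sigma\le d^{-C_0}$,
$$\int|\nabla\chi|\le C^d\sigma^{d-1}\le\sigma^{d/4}.$$
Apply Theorem 3.7 with $\delta=\sigma^{1/4}$, noting that $\delta^{-1/2}\ge d^2\sigma^{-1/16}\ge cd^2\log^2(1/\sigma)$. ∎
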